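# Optimal recovery thresholds for multi-modal learning with a growing number of modalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Keup and Zdeborová used state evolution to predict the algorithmic recovery threshold for two spiked matrices with correlated latent vectors. We determine how many modalities this prediction can accommodate. With $d$ samples and $L$ modalities, the threshold is $\eta=1$, where $\eta$ is the top eigenvalue of an $L\times L$ matrix built from signal strengths and pairwise correlations. Above it, a spectral method recovers the signal. Below it, all low-degree polynomials fail, however the latent variables depend on one another. Up to logarithmic factors, this holds for $L\le d$ when the priors are sign-symmetric, and for $L\le d^{2/3}$ when they are only centered. Both exponents are optimal. Just beyond each of them there are models with arbitrarily small $\eta$ in which a polynomial-time algorithm recovers every latent vector exactly.

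## 1 Introduction

Multi-modal learning combines several noisy views of the same samples. For a rank-one model with two views, Keup and Zdeborová [1] computed the signal strength at which the state evolution of approximate message passing (AMP) leaves its uninformative fixed point. Their formula depends on the latent prior only through its covariance. They proposed models with more modalities as a direction for further work.

When the number of modalities grows with the sample size, dependencies of order three and higher far outnumber the pairwise ones. This raises two questions:

- Does a threshold computed from pairwise correlations still separate the easy regime from the hard one?
- If it eventually fails, how many modalities does that take?

We answer both, with low-degree polynomials as the model of computation for hardness.

### 1.1 Spiked multi-modal model

For $z=1,\dots,L$ we observe
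$$
X^z=S^z+\xi^z\in\mathbb R^{n_z\times d},\qquad S^z=\frac{\lambda_z}{\sqrt{n_z}}\,w^z(v^z)^\top. \tag{1}
$$
The noise entries are i.i.d. standard Gaussian, and the entries of $w^z$ are i.i.d. from $P_w^z$. The latent vectors $v_j=(v_j^1,\dots,v_j^L)$, $j\le d$, are i.i.d. from a law $P_v$ on $\mathbb R^L$. These three sources of randomness are independent, as are the different $w^z$. All coordinates are centered with unit variance, and $\Sigma$ is the covariance of $P_v$.

We assume, for a constant $B\ge2$, that
$$
B^{-1}\le\alpha_z:=d/n_z\le B,\qquad \|w_i^z\|_{L^r},\ \|v_j^z\|_{L^r}\le B\sqrt r\quad(r\ge1). \tag{2}
$$
This restricts only the one-dimensional marginals of $P_v$. Everything except $B$ may depend on $d$. The model is *symmetric* if $P_v$ and all $P_w^z$ are invariant under a global change of sign.

Define
$$
\mu_z=\sqrt{\alpha_z}\,\lambda_z^2,\qquad b_z=\alpha_z\lambda_z^2,\qquad M_{zy}=\mu_z\Sigma_{zy}^2\mu_y,\qquad \eta=\|M\|_{\rm op}. \tag{3}
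$$
The matrix $M$ is positive semidefinite, and $\tilde\lambda_z=\mu_z^2$ is the effective signal-to-noise ratio of [1]. For $L=2$,
$$
\eta=\tfrac12\Big(\tilde\lambda_1+\tilde\lambda_2+\sqrt{(\tilde\lambda_1-\tilde\lambda_2)^2+4\Sigma_{12}^4\tilde\lambda_1\tilde\lambda_2}\Big),
$$
so $\eta=1$ is their threshold.

We write $X$, $S$, $\xi$ for the stacked matrices, $|\cdot|$ for Euclidean norms and $\|\cdot\|$ for Frobenius norms. "With high probability" (w.h.p.) refers to $d\to\infty$. Constants $c,C>0$ depend only on the fixed parameters of the statement at hand.

### 1.2 Related work

For fixed $L$, the mutual information and the state evolution fall within the matrix tensor product framework [2, 3]. For two views, Li [4] gave a cycle-counting algorithm at the threshold and a matching low-degree lower bound for detection. Du, Hu and Lepsveridze [5] gave parameter-free spectral algorithms and matching information-theoretic bounds for two views with Gaussian priors. Yang, Sen and Lu [6] located the spectral transition for any fixed number of symmetric (Wigner) views, and conjectured that it is the algorithmic threshold for general priors.

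Results for growing $L$ concern particular latent laws. For multi-layer block models, an information-theoretic bound is known for $o(\log d)$ layers [7], and conditional hardness for $d^{o(1)}$ layers [8]. For multi-frequency synchronization, low-degree bounds are known for a fixed number of frequencies [9] and for $d^{o(1)}$ frequencies [10]. Gao and Zhao [11] showed that many frequencies can help efficient algorithms. We know of no earlier sharp threshold for polynomially many views with a general latent law. The closest analogue of our exponents is the failure of the Kesten–Stigum bound in block models with more than $\sqrt d$ communities [12].

Several ideas in the proofs are borrowed.

- The lower bound starts from the cumulant inequality of Schramm and Wein [13], and sorts graphs by their excess as Sohn and Wein do [14].
- Bounding graph sums by operator norms follows Mingo and Speicher [15].
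- Our spectral method is a relative of those in [1, 5, 6]. Deliberately mismatching a parameter, and controlling the noise by Gaussian comparison, follow [5].
- The test vector uses self-avoiding walks, as in [16].

### 1.3 Main contributions

We prove the following.

- For $\eta\le1$, low-degree polynomials cannot recover the signal. This holds up to $L\approx d$ in symmetric models and up to $L\approx d^{2/3}$ in general (Theorem 1).
- For $\eta\ge1+\delta$, a spectral method recovers the signal whenever $L\le d/\log^3d$ (Theorem 2).
- The threshold fails at $L\le d\log^2d$ in a symmetric model, and at $L\le d^{2/3}\log d$ in a non-symmetric one (Theorem 3).

Section 2 introduces the tools, and Sections 3 and 4 state the results. The proofs are in the appendices.

## 2 Methods: spectral estimation and cumulant diagrams

### 2.1 A shrunken linearized AMP

Suppose $\eta\ge1+\delta$. Replacing $X$ by $\rho X+\sqrt{1-\rho^2}\,\xi'$, with fresh noise $\xi'$, multiplies $\eta$ by $\rho^4$. We use this to arrange $\eta=1+\delta$, and then set $\theta=\eta^{-1/3}$. Thus
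$$
\theta^4\eta<1<\theta^2\eta. \tag{4}
$$
The first inequality will keep the noise subcritical, and the second will keep the signal supercritical.

Let $p=(p_z)$ with $p_z\in\mathbb R^{n_z}$, let $u\in\mathbb R^{L\times d}$, and write $q_z$ for the rows of $q=\Sigma^{1/2}u$. Define
$$
\begin{aligned}
Q(p,u)&=\sum_z(1+\theta^2b_z)|p_z|^2+\|u\|^2+\theta^2\sum_z\lambda_z^2|q_z|^2,\\
H_X(p,u)&=\frac{2\theta}{\sqrt d}\sum_z\sqrt{b_z}\;p_z^\top X^zq_z-Q(p,u).
\end{aligned} \tag{5}
$$

**Algorithm 1.** Maximize $H_X$ over $\{Q=1\}$, and return $\hat S^z=\sqrt{b_z}\,p_zq_z^\top$ for each $z$.

This is the computation of one top singular pair. Additive accuracy $1/(2d)$ in the maximum suffices.

### 2.2 Cumulant diagrams

Let
$$
\mathrm{Corr}_{\le D}^2=\sup_f\frac{(\mathbb E\langle f(X),S\rangle)^2}{\mathbb E\|f(X)\|^2},
$$
where $f$ ranges over nonzero matrices whose entries are polynomials of degree at most $D$.

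For an observation $X=S+\xi$ with standard Gaussian noise, Theorem 2.2 of [13] bounds the squared degree-$D$ correlation with a scalar $s$ by $\sum_{|\beta|\le D}\kappa_\beta^2/\beta!$. Here $\kappa_\beta$ is the joint cumulant of $s$ and of $\beta_e$ copies of each entry $S_e$. Taking $s$ to be each entry of $S$ in turn and summing gives
$$
\mathrm{Corr}^2_{\le D}\le\sum_{t=2}^{D+1}\frac1{(t-1)!}\sum_{e_1,\dots,e_t}\kappa(S_{e_1},\dots,S_{e_t})^2. \tag{6}
$$

A tuple $(e_1,\dots,e_t)$ determines two partitions of $\{1,\dots,t\}$: $\pi$ groups equal rows, and $\sigma$ groups equal columns. We call $(\pi,\sigma)$ its *diagram*. It is a bipartite multigraph whose vertices are the blocks and whose edges are $1,\dots,t$. Its *excess* is $x=t-|\pi|-|\sigma|$.

Cycles have excess zero and produce the powers of $M$. We will show that each unit of excess costs a factor of about $L/d$ in symmetric models, and about $L^{3/2}/d$ in general.

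## 3 Results: Recovery thresholds

### 3.1 Terminology

An estimator $\hat S$ achieves *weak recovery* if
$$
\langle\hat S,S\rangle\ge c\sqrt d\,\|\hat S\|>0\qquad\text{w.h.p.}
$$
A modality with $\lambda_z$ of order one has $\|S^z\|\asymp\sqrt d$, so for bounded $L$ and signal strengths this is the usual notion. For growing $L$ it asks for a constant fraction of one modality's worth of signal. No more can be guaranteed in general, since only one modality may carry a signal.

We say that *degree-$D$ polynomials fail* if $\mathrm{Corr}^2_{\le D}=o(d)$. The quantity $\mathrm{Corr}^2_{\le D}$ is exactly the largest reduction in total mean squared error, relative to the zero estimator, that such polynomials achieve. Failure at degrees well above $\log d$ is standard evidence of computational hardness [13, 14]. It is not a proof of hardness for all efficient algorithms.

### 3.2 Algorithmic recovery threshold

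**Theorem 1 (below the threshold).** Let $\gamma=1$ for symmetric models and $\gamma=3/2$ otherwise. There is $K=K(B)\ge1$ with the following property. If $d\ge3$, $D\ge1$, $\eta\le1$ and
$$
\Delta:=(2D\log d)^K\,\frac{L^\gamma}{d}\le1,
$$
then
$$
\mathrm{Corr}^2_{\le D}\le\sum_{k=1}^{\lfloor(D+1)/2\rfloor}\operatorname{tr}M^k+L\Delta\le2DL\le\frac d{\log d}.
$$

**Theorem 2 (above the threshold).** Fix $\delta>0$. If $\eta\ge1+\delta$ and $L\le d/\log^3d$, then Algorithm 1 achieves weak recovery, with $c=c(B,\delta)$. No symmetry is required.

By Cauchy–Schwarz, Theorem 2 also gives $\sum_z\lambda_z^2\,\mathrm{CS}_{w^z}^2\mathrm{CS}_{v^z}^2\ge c$ w.h.p. Here $\mathrm{CS}_{w^z}$ and $\mathrm{CS}_{v^z}$ are the cosine similarities of $p_z$ with $w^z$ and of $q_z$ with $v^z$, the performance measures used in [1].

**Corollary.** Fix $\epsilon,\delta>0$. Suppose that the model is symmetric and $L\le d^{1-\epsilon}$, or that $L\le d^{2/3-\epsilon}$.

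- If $\eta\ge1+\delta$, weak recovery is possible in polynomial time.
- If $\eta\le1$, polynomials of degree $d^{\epsilon/(2K)}$ fail.

For polylogarithmic degree, the theorems allow $L$ to come within a polylogarithmic factor of $d$ and $d^{2/3}$ respectively.

## 4 Failure of the threshold with more modalities

**Theorem 3 (both exponents are optimal).** Fix any $\lambda>0$. Take $n_z=d$, $\lambda_z=\lambda$ and uniform $\pm1$ entries for $w^z$. For all large $d$ there exist

1. a symmetric law $P_v$ on $\{\pm1\}^L$, with $L\le d\log^2d$ and $\eta=\lambda^4$;
2. a centered law $P_v$ on $[-2,2]^L$, with $L\le d^{2/3}\log d$ and $\eta\le2\lambda^4$.

For each of them, a polynomial-time algorithm w.h.p. outputs every $v^z$ exactly, up to sign, and an estimator with $\langle\hat S,S\rangle\ge c\sqrt{Ld}\,\|\hat S\|>0$.

To define the laws, let $\omega$ be uniform on $\mathbb F_2^m$, let $g$ be an independent uniform sign, and put $\chi_z(\omega)=(-1)^{z\cdot\omega}$. The first law is
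$$
v^z=g\,\chi_z(\omega),\qquad z\in\mathbb F_2^m,\quad L=2^m. \tag{7}
$$
This is a version of multi-frequency synchronization, and it has $\Sigma=I$. The second law is
$$
v^z=\rho g+s_g\chi_z(\omega),\qquad z\ne0,\quad L=2^m-1,\quad\rho=L^{-1/4},\quad s_g=\sqrt{(1-\rho^2)(1+g/2)}. \tag{8}
$$
Its off-diagonal correlations equal $\rho^2$, so $\eta=\lambda^4(1+(L-1)\rho^4)\le2\lambda^4$. In each case $m$ is as large as the stated bound on $L$ permits.

In both models the latent vectors form an error-correcting code, which can be decoded from very weak information about all the $w^z$. In (7), a single column supplies that information. In (8), the squared norms of the data columns are slightly correlated with $g$, and they supply as much information as $\sqrt L$ known columns would. This explains the condition $L\sqrt L\gg d$.

These squared norms appear in the quadratic source terms of the AMP of [1]. State evolution replaces those terms by their means, and so it misses the effect.

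Multiplying each $v_j$ in (8) by an independent random sign changes neither $\Sigma$ nor $\eta$, but it makes the model symmetric. For $2\lambda^4\le1$, Theorem 1 then shows that polynomials of degree $d^c$ fail. At this number of modalities, the covariance therefore no longer determines the difficulty of the problem.

## 5 Conclusions

The threshold of [1] extends from two modalities to polynomially many, with arbitrary dependence between the latent variables. Up to logarithmic factors, its range of validity ends at $L=d$ for symmetric priors and at $L=d^{2/3}$ for centered priors.

We treated Gaussian noise and known parameters, whereas the prediction in [1] also covers general noise channels. Extending the two exponents to such channels remains open. So do the optimal overlap above the threshold in this regime and the exact logarithmic factors.

## Appendix A. The low-degree bound

### A.1 Networks of moment tensors

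Fix an integer $t\ge2$ and a number $R\ge L$. Call a positive measure $\varrho$ on $\mathbb R^L$ *admissible* if
$$
\int|\tau|^k\,\tau\tau^\top\,d\varrho(\tau)\preceq R^{k/2}I\qquad\text{for }k=0,\dots,t.
$$

**Lemma A.1.** Let $\Gamma=(V,E)$ be a connected loopless multigraph with at most $t$ edges, degrees $m_u\ge2$, and excess $x=|E|-|V|$. Give each vertex an admissible measure $\varrho_u$, and put
$$
\operatorname{val}(\Gamma)=\int\prod_{\{u,u'\}\in E}\langle\tau_u,\tau_{u'}\rangle\prod_ud\varrho_u(\tau_u).
$$
Then $|\operatorname{val}(\Gamma)|\le LR^{3x/2}$. If all degrees are even, then $|\operatorname{val}(\Gamma)|\le LR^x$.

*Proof.* **One vertex.** Consider $\mathcal T=\int\phi(\tau)\,\tau^{\otimes m}d\varrho$, where $|\phi(\tau)|\le|\tau|^k$, $m\ge2$ and $k+m\le t$. Split its legs into $a\ge1$ inputs and $m-a\ge1$ outputs.

View a tensor $\Psi$ of order $a$ as an $L^{a-1}\times L$ matrix. Then $|\langle\Psi,\tau^{\otimes a}\rangle|\le|\tau|^{a-1}|\Psi\tau|$. By Cauchy–Schwarz and admissibility,
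$$
|\mathcal T(\Psi,\Psi')|\le\int|\tau|^{k+m-2}\,|\Psi\tau|\,|\Psi'\tau|\,d\varrho\le R^{(k+m-2)/2}\|\Psi\|\|\Psi'\|. \tag{9}
$$
If all legs are inputs, or all are outputs, the operator norm is the Frobenius norm of $\mathcal T$. By (9) with $a=1$, this is at most $\sqrt L\,R^{(k+m-2)/2}$.

Now order the vertices, and direct each edge toward its later endpoint. Then $\operatorname{val}(\Gamma)$ is a composition of the vertex operators, each tensored with an identity. Since $\sum_u(m_u-2)/2=x$,
$$
|\operatorname{val}(\Gamma)|\le R^x\,L^{(\#\text{sources}+\#\text{sinks})/2}. \tag{10}
$$

**General degrees.** Use a breadth-first order, which has one source. The sum of (in-degree $-\,1$) over the other vertices is $x+1$. Each term is nonnegative, and each sink contributes at least one. So there are at most $x+1$ sinks, and (10) gives the bound $L^{1+x/2}R^x\le LR^{3x/2}$.

**Even degrees.** Now $\Gamma$ has no bridge. Each of its blocks is therefore 2-connected or a bundle of at least two parallel edges. By the $st$-numbering theorem [17], for any edge $\{s,s'\}$ of a block, the vertices of the block can be ordered from $s$ to $s'$ so that every other vertex has an earlier and a later neighbor. If there is only one block, (10) gives the claim.

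Otherwise, take a block containing exactly one cut vertex $s$, and let $k$ be the degree of $s$ in that block. Fix $\tau_s$ and order the block as above. Regard one edge $\{s,s'\}$ as an output of $s'$, contracted with $\tau_s$. Every vertex $u\ne s$ of the block then has both an input and an output. By (9), integrating out these vertices leaves a function of $\tau_s$ bounded by
$$
|\tau_s|^k\prod_{u\ne s}R^{(m_u-2)/2}.
$$
Take out the constant, absorb the rest into a weight $\phi$ at $s$, and delete the other vertices of the block. Inequality (9) permits such weights, and its exponent is still determined by the original degree. We may therefore repeat until one block remains. That block has one source and one sink, which gives $LR^x$. ∎

### A.2 Proof of Theorem 1

Fix $2\le t\le D+1$. Note that $L\le d$, because $\Delta\le1$.

**Step 1: two admissible measures.** The measure $\sum_z\delta_{\mathbf e_z}$ on the standard basis vectors is admissible for every $R\ge1$.

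Let $v,\bar v$ be independent samples from $P_v$, and put $\tau_z=\mu_zv^z\bar v^z$. Then $\mathbb E\tau\tau^\top=M\preceq I$. Since $\mu_z^2=M_{zz}\le1$, assumption (2) and Minkowski's inequality give $\||\tau|\|_{L^r}\le B^2r\sqrt L$ for $r\ge2$.

Take $r=\lceil t+\log L\rceil$ and $R_0=Cr\sqrt L$, with $C$ large. Then $\mathbb E|\tau|^{r+2}\le R_0^r$. For a unit vector $f$ and $1\le k\le t$, splitting according to whether $|\tau|\le R_0$ gives
$$
\mathbb E\,|\tau|^k\langle f,\tau\rangle^2\le R_0^k+R_0^{k-r}\,\mathbb E|\tau|^{r+2}\le(2R_0)^k.
$$
So the law of $\tau$ is admissible with $R=4R_0^2\le C(t\log d)^2L$.

**Step 2: vanishing diagrams and cycles.** The cumulant in (6) vanishes if the diagram is disconnected, by independence. It also vanishes if some vertex has degree one, because every moment containing the incident edge is then zero.

The remaining diagrams with $x=0$ are cycles, so $t$ is even. There are $(t-1)!$ of them: start at edge 1 and follow $\pi$ and $\sigma$ alternately. Every nonempty proper subset of a cycle's edges has a vertex of degree one, so the cumulant equals the full moment.

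Square this moment and sum over rows and columns, dropping the requirement that they be distinct. The result is at most
$$
\sum_{z_1,\dots,z_{t/2}}\ \prod_{a}n_{z_a}d\,\Big(\frac{b_{z_a}}d\Big)^2\Sigma^2_{z_az_{a+1}}=\operatorname{tr}M^{t/2},
$$
with cyclic indices. Hence cycles contribute at most $\operatorname{tr}M^{t/2}$ to the $t$-th term of (6).

**Step 3: one diagram with $x\ge1$.** Since $\sum_u(m_u-2)=2x$, there are at most $2x$ vertices of degree at least three, and their degrees sum to at most $6x$. The edges split into at most $\min(3x,t)$ *chains*. These are maximal paths, possibly closed, whose interior vertices have degree two.

Use the moment formula
$$
\kappa(S_{e_1},\dots,S_{e_t})=\sum_\nu(-1)^{|\nu|-1}(|\nu|-1)!\prod_{I\in\nu}\mathbb E\prod_{a\in I}S_{e_a},
$$
where $\nu$ ranges over partitions of $\{1,\dots,t\}$. The product for $\nu$ factors over the blocks of the common refinements $\pi'=\pi\wedge\nu$ and $\sigma'=\sigma\wedge\nu$. It vanishes if one of these blocks is a singleton. In a symmetric model it also vanishes if one of them has odd size.

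In particular, a contributing $\nu$ does not cut any chain. The absolute values of the contributing coefficients therefore sum to at most $t^{6x}$.

Fix a contributing $\nu$, and let $z_a$ be the modality of $e_a$. We sum the square of its product over all tuples with diagram $(\pi,\sigma)$. For given modalities, the number of tuples times the squared scale factors is at most
$$
d^{|\sigma|}\prod_{I\in\pi}n_{z_I}\prod_a\frac{b_{z_a}}d=d^{-x}\prod_{I\in\pi}\alpha_{z_I}^{|I|/2-1}\prod_a\mu_{z_a}\le\Big(\frac Bd\Big)^x\prod_a\mu_{z_a}.
$$
The squared moments of $w$ equal one on blocks of size two. By (2), they contribute at most $(B^2t)^{6x}$ in total. For $I\in\sigma'$,
$$
\prod_{a\in I}\mu_{z_a}\Big(\mathbb E\prod_{a\in I}v^{z_a}\Big)^2=\mathbb E\prod_{a\in I}\tau_{z_a}\ge0.
$$
All terms are nonnegative, so we may require $z_a$ to be constant only on the blocks of $\pi'$. The sum over modalities is then the value of the graph $\Gamma'=(\pi',\sigma')$. Its row vertices carry $\sum_z\delta_{\mathbf e_z}$, and its column vertices carry the law of $\tau$.

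Suppose $\Gamma'$ has $h$ more vertices than $(\pi,\sigma)$. Then it has excess $x-h$. It has at most $h+1$ components, because $h$ vertex identifications make it connected. Applying Lemma A.1 to each component gives
$$
\operatorname{val}(\Gamma')\le L^{h+1}R^{\gamma(x-h)}\le LR^{\gamma x}.
$$
By the triangle inequality in $\ell^2$ over $\nu$, the sum of squared cumulants over the tuples of this diagram is at most $L\,(t^CR^\gamma/d)^x$.

**Step 4: summation.** Up to relabeling its edges, a diagram with $x\ge1$ is determined by three pieces of data:

- the number of vertices of degree at least three;
- the type, row or column, of each such vertex;
- the endpoints and length of each chain.

There are thus at most $t!\cdot t\,2^{2x}t^{9x}\le t!\,t^{12x}$ diagrams of excess $x$. Substituting in (6) gives
$$
\mathrm{Corr}^2_{\le D}\le\sum_{k=1}^{\lfloor(D+1)/2\rfloor}\operatorname{tr}M^k+L\sum_{t=2}^{D+1}\sum_{x\ge1}\Big(\frac{(t\log d)^CL^\gamma}d\Big)^x.
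$$
For $K=C+1$, the ratio of each geometric series is at most $\Delta/(2D)\le1/2$. The last term is therefore at most $L\Delta$. The other inequalities follow from $\operatorname{tr}M^k\le L$ and $\Delta\le1$. ∎

## Appendix B. The spectral method

Weak recovery of the attenuated signal $\rho S$ implies weak recovery of $S$. We may therefore assume $\eta=1+\delta$, so that $\mu_z$, $b_z$ and $\lambda_z$ are bounded.

We will repeatedly use the following bound, valid for $e\in\mathbb R^L$:
$$
\big\|\Sigma^{1/2}\operatorname{diag}(\mu_ze_z)\Sigma^{1/2}\big\|^2=e^\top Me\le\eta|e|^2. \tag{11}
$$
Put
$$
\mathcal N(p,u)=\Big(\sum_zb_z|p_z|^2|q_z|^2\Big)^{1/2}.
$$
This is the norm of the estimator built from $(p,u)$, and $\mathcal N\le CQ$. We write $H_\xi$ for (5) with $X$ replaced by $\xi$.

### B.1 The noise

**Lemma B.1.** W.h.p., $H_\xi\le-c\,\mathcal N+d^{-2}$ everywhere on $\{Q=1\}$.

*Proof.* The *profile* of $(p,u)$ is $(|p_z|,\ \theta\lambda_z|q_z|)_z\in[0,1]^{2L}$. Divide this cube into cells of side at most $d^{-10}$. Fix a cell with corner $(a,a')$, and let $\mathcal C$ be the set of points with $Q=1$ whose profile lies in it. We may assume that $\mathcal C$ is nonempty.

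Let $c_z=2\theta\sqrt{b_z/d}$, and let $\nu_z$, $g_z$, $h_z$ be independent standard Gaussian scalars and vectors. Compare the processes
$$
\mathcal X=\sum_zc_z\big(p_z^\top\xi^zq_z+\nu_z|p_z||q_z|\big),\qquad
\mathcal Y=\sum_zc_z\big(|q_z|\,g_z\cdot p_z+|p_z|\,h_z\cdot q_z\big).
$$
They have equal variances. At two points, the covariance of $\mathcal X$ minus that of $\mathcal Y$ is
$$
\sum_zc_z^2\big(|p_z||\bar p_z|-p_z\cdot\bar p_z\big)\big(|q_z||\bar q_z|-q_z\cdot\bar q_z\big)\ge0.
$$
The Sudakov–Fernique inequality, together with Jensen's inequality for the $\nu_z$, gives $\mathbb E\sup_{\mathcal C}H_\xi\le\mathbb E\sup_{\mathcal C}(\mathcal Y-Q)$.

Replace the profile by $(a,a')$. This costs $O(d^{-9})$, because $L\le d$ and $|q_z|\le\|u\|\le1$. Using $\mathbb E|g_z|\le\sqrt{n_z}$, we obtain
$$
\mathbb E\sup_{\mathcal C}H_\xi\le-|a-a'|^2-\theta^2\sum_zb_za_z^2+\mathbb E\sup_{\mathcal C}\big(2\langle J,q\rangle-\|u\|^2\big)+O(d^{-9}), \tag{12}
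$$
where $J$ has rows $J_z=\theta\sqrt{b_z/d}\;a_zh_z$.

Introduce the norm $\|a\|_*=(\sum_z\alpha_za_z^4)^{1/4}$. For a small constant $\epsilon$, put
$$
e_z=\epsilon\,\frac{\sqrt{\alpha_z}\,(a'_z)^2}{\|a'\|_*^2},\qquad A=\theta^2\,\Sigma^{1/2}\operatorname{diag}(\mu_ze_z)\Sigma^{1/2},
$$
with $e=0$ if $a'=0$. Then $|e|\le\epsilon$, and (4) and (11) give $0\preceq A\preceq\epsilon I$. On $\mathcal C$ we have $\langle u,Au\rangle=\epsilon\|a'\|_*^2+O(d^{-9})$. Completing the square,
$$
2\langle J,q\rangle-\|u\|^2\le\big\langle J,\ \Sigma^{1/2}(I-A)^{-1}\Sigma^{1/2}J\big\rangle-\epsilon\|a'\|_*^2+O(d^{-9}).
$$
The rows of $J$ are independent and centered, and $(I-A)^{-1}\preceq I+A/(1-\epsilon)$. So the expectation of the first term is at most
$$
\theta^2\sum_zb_za_z^2+\frac{\theta^4}{1-\epsilon}\sum_z\sqrt{\alpha_z}\,a_z^2\,(Me)_z\le\theta^2\sum_zb_za_z^2+\epsilon\vartheta\|a\|_*^2,\qquad\vartheta=\frac{\theta^4\eta}{1-\epsilon}.
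$$
Also $|a-a'|^2\ge B^{-1/2}(\|a\|_*-\|a'\|_*)^2$. Substituting in (12),
$$
\mathbb E\sup_{\mathcal C}H_\xi\le-\Big[B^{-1/2}\big(\|a\|_*-\|a'\|_*\big)^2+\epsilon\|a'\|_*^2-\epsilon\vartheta\|a\|_*^2\Big]+O(d^{-9}).
$$
The bracket is a quadratic form in $(\|a\|_*,\|a'\|_*)$ with determinant $\epsilon B^{-1/2}(1-\vartheta)-\epsilon^2\vartheta$. By (4), it is positive definite for a small fixed $\epsilon$.

Let $\mathcal N_0=\theta^{-1}(\sum_z\alpha_za_z^2(a'_z)^2)^{1/2}$. Then $\mathcal N_0\le\theta^{-1}\|a\|_*\|a'\|_*$, and $\mathcal N=\mathcal N_0+O(d^{-9})$ on $\mathcal C$. Therefore
$$
\mathbb E\sup_{\mathcal C}H_\xi\le-c\,\mathcal N_0+O(d^{-9}).
$$

The supremum is Lipschitz in $\xi$ with constant $2\sup_{\mathcal C}\mathcal N/\sqrt d$. There are $\exp(O(L\log d))$ cells. By Gaussian concentration and a union bound, w.h.p. the supremum in every cell exceeds its mean by at most $C\sqrt{L\log d/d}\;\sup_{\mathcal C}\mathcal N$. Since $L\log d=o(d)$, the lemma follows. ∎

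### B.2 The signal

**Lemma B.2.** W.h.p., $\Lambda:=\max_{Q=1}H_X\ge1/d$.

*Proof.* **Step 1: isolating the signal rows.** Rotate each $\mathbb R^{n_z}$ so that $w^z$ points along the first coordinate. This preserves $\Lambda$ and the law of the noise given the signals. The first row of $X^z$ becomes
$$
Y^z=\lambda_zr_zv^z+\text{noise},\qquad r_z=|w^z|/\sqrt{n_z},
$$
and all other rows are pure noise.

Let $f$ be a unit top eigenvector of $M$, and fix the first coordinate of $p_z$ to be $f_z$. Let $\ell\in\mathbb R^{L\times d}$ have rows $\theta\sqrt{b_z/d}\,f_zY^z$ and columns $\ell_j$. Put $V_0=\sum_j\ell_j^\top\Sigma\ell_j$. Then
$$
\mathbb E[V_0\mid w]=\theta^2\sum_{z,y}r_zf_zM_{zy}r_yf_y+\theta^2\sum_zb_zf_z^2,\qquad\mathbb E\sum_zf_z^2(r_z-1)^2=O(1/d).
$$
The matrix $(\sqrt{b_zb_y}\,\Sigma_{zy})$ has squared Frobenius norm at most $B\,\mathbf 1^\top M\mathbf 1\le CL$. Hence $\ell_j^\top\Sigma\ell_j\le C\sqrt L\,d^{-1}\sum_zf_z^2(Y_j^z)^2$. These $d$ terms are independent given $w$, so (2) gives $\mathbb E\operatorname{Var}(V_0\mid w)\le CL/d$. Thus, w.h.p.,
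$$
V_0-\sum_z(1+\theta^2b_z)f_z^2=\theta^2\eta-1+o(1). \tag{13}
$$
Condition on signals and first rows satisfying (13). Write $\mathbb E'$ for expectation over the remaining rows.

**Step 2: a test vector.** For a remaining row $i$, of modality $z(i)$, put $\zeta_{ij}=\theta\sqrt{b_{z(i)}/d}\;\xi_{ij}$. Consider self-avoiding paths that start at a column, alternate between columns and remaining rows, and have at most $2k_0$ edges. Here $k_0=\lceil C\log d\rceil$.

A path $P$ ending at a column carries a vector $\mathbf m(P)\in\mathbb R^L$. A path $P'$ ending at a row carries a scalar $m(P')$. For $P$ ending at $j$ and $P'$ ending at $i$, these are defined recursively by
$$
\mathbf m((j))=\ell_j,\qquad m(P,i)=\zeta_{ij}\,(\Sigma\mathbf m(P))_{z(i)},\qquad\mathbf m(P',j)=\zeta_{ij}\,m(P')\,\mathbf e_{z(i)}.
$$
Let the remaining coordinates of $p$, and the columns of $u$, be
$$
p_i=\sum_{P'\text{ ending at }i}m(P'),\qquad u_{\cdot j}=\Sigma^{1/2}\sum_{P\text{ ending at }j}\mathbf m(P).
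$$
Distinct paths with the same final vertex have distinct edge sets, so their weights are orthogonal.

Define three families of sums:

- $A_{k,z}=\sum\mathbb E'\,m(P')^2$, over paths with $2k-1$ edges that end in modality $z$;
- $U_{k,z}=\sum\mathbb E'\,(\Sigma\mathbf m(P))_z^2$, over paths with $2k$ edges;
- $V_k=\sum\mathbb E'\,\mathbf m(P)^\top\Sigma\mathbf m(P)$, over paths with $2k$ edges.

Counting one-step extensions gives, for $1\le k\le k_0$,
$$
A_{k,z}\le\theta^2\lambda_z^2U_{k-1,z},\qquad V_k\le\theta^2\sum_zb_zA_{k,z},\qquad U_{k,y}\le\theta^2\sum_z\Sigma_{yz}^2b_zA_{k,z}. \tag{14}
$$
Each inequality is an equality up to a factor $1-O(k_0/d)$, because at most $k_0+1$ extensions are forbidden.

Let $\mathbf U_k=(\mu_zU_{k,z})_z$. Since $b_z\lambda_z^2=\mu_z^2$, (14) gives $\mathbf U_k\le\theta^4M\mathbf U_{k-1}$ coordinatewise. For any $e$, (11) gives
$$
\langle e,\mathbf U_0\rangle=\sum_j\ell_j^\top\Sigma\operatorname{diag}(\mu_ze_z)\Sigma\,\ell_j\le\sqrt\eta\,|e|\,V_0.
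$$
Hence $|\mathbf U_k|\le C(\theta^4\eta)^k$, and so
$$
\sum_z\lambda_z^2U_{k,z}\le C\sqrt L\,\eta^{-k/3}. \tag{15}
$$
By orthogonality,
$$
\mathbb E'Q=\sum_z(1+\theta^2b_z)\Big(f_z^2+\sum_{k=1}^{k_0}A_{k,z}\Big)+\sum_{k=0}^{k_0}\Big(V_k+\theta^2\sum_z\lambda_z^2U_{k,z}\Big).
$$
By (14) and (15), $\mathbb E'Q\le C\sqrt L$.

The first rows contribute $2\,\mathbb E'\langle\ell,q\rangle=2V_0$ to the bilinear part of $H_X$. For the other rows, consider $\mathbb E'[m(P')\,\zeta_{ij}\,(\Sigma\mathbf m(P))_{z(i)}]$, where $P'$ ends at $i$ and $P$ ends at $j$. It vanishes unless the two edge sets differ exactly in the edge $ij$, which means $P'=(P,i)$ or $P=(P',j)$. Using $\Sigma_{zz}=1$,
$$
\mathbb E'\sum_{i,j}p_i\,\zeta_{ij}\,q_{z(i),j}=\sum_{k=1}^{k_0}\Big(\sum_zA_{k,z}+V_k\Big).
$$
Combining the last two displays,
$$
\begin{aligned}
\mathbb E'H_X={}&V_0-\sum_z(1+\theta^2b_z)f_z^2-\theta^2\sum_z\lambda_z^2U_{k_0,z}\\
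&+\sum_{k=1}^{k_0}\Big[\sum_z\big(A_{k,z}-\theta^2\lambda_z^2U_{k-1,z}\big)+V_k-\theta^2\sum_zb_zA_{k,z}\Big].
\end{aligned}
$$
The second line is $O(k_0\sqrt L/d)=o(1)$, by (14) and (15). The term involving $U_{k_0}$ is $o(1)$ when the constant in $k_0$ is large. So (4) and (13) give $\mathbb E'H_X\ge c$.

**Step 3: concentration.** As a function of the remaining noise, $\Lambda$ is $C/\sqrt d$-Lipschitz. Put $s=d^{-1/2}\log d$ and $\bar\Lambda=\mathbb E'\Lambda$. Since $H_X\le\Lambda Q$,
$$
c\le(\bar\Lambda+s)\,\mathbb E'Q+\|(\Lambda-\bar\Lambda-s)_+\|_{L^2}\,\|Q\|_{L^2}.
$$
Gaussian concentration bounds the first $L^2$ norm by $Ce^{-c\log^2d}$. At the test vector, $Q$ is a sum of squares of polynomials of degree at most $2k_0$. Gaussian hypercontractivity therefore gives $\|Q\|_{L^2}\le3^{2k_0}\,\mathbb E'Q=d^{O(1)}$.

It follows that $\bar\Lambda+s\ge c/\sqrt L$. By concentration again, w.h.p. $\Lambda\ge c/\sqrt L-2s$. This exceeds $1/d$ because $L\le d/\log^3d$. ∎

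### B.3 Proof of Theorem 2

By Lemma B.2, w.h.p. the point found by Algorithm 1 has $Q=1$ and $H_X\ge1/(2d)$. Lemma B.1 holds at all points simultaneously, so
$$
\frac{2\theta}{\sqrt d}\langle S,\hat S\rangle=H_X-H_\xi\ge c\,\mathcal N+\frac1{2d}-\frac1{d^2}>c\,\|\hat S\|.
$$
In particular $\hat S\ne0$, and weak recovery follows. ∎

## Appendix C. Proof of Theorem 3

Let $\mathcal W$ be the support of $P_v$. It has at most $2(L+1)$ elements, and their pairwise distances are at least $c\sqrt L$. For (7), and for points of (8) with the same $g$, this follows from orthogonality of characters. For points of (8) with different $g$, it follows by comparing their norms, which are $(s_g+O(\rho))\sqrt L$.

Draw two fresh noise matrices $\xi',\xi''$. Apply to $(X,\xi',\xi'')$ a $3\times3$ orthogonal matrix whose first column is $(1,1,1)/\sqrt3$. This produces copies $X_{(1)},X_{(2)},X_{(3)}$ of the model, with the same signals, independent noise, and signal strength $\lambda_0=\lambda/\sqrt3$.

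**Step 1: a seed.** From $X_{(1)}$ we construct a unit vector $\hat y\in\mathbb R^d$ and a number $\beta>0$ such that
$$
\langle\hat y,v^z\rangle=\beta\,\varsigma_z(1+\varepsilon_z),\qquad\frac{|\varepsilon|}{\sqrt L}\to0,\qquad\frac{\beta^2L}{d\log d}\to\infty, \tag{16}
$$
with limits in probability. Here the $\varsigma_z$ are signs for which $(\varsigma_zv_j^z)_z\in\mathcal W$ for all $j$.

For (7), take $\hat y=\mathbf e_1$, $\beta=1$, $\varsigma_z=v_1^z$ and $\varepsilon=0$. The set $\mathcal W$ is closed under coordinatewise products, and $L\asymp d\log^2d$, so (16) holds.

For (8), put
$$
y_j=\sum_{z,i}\big((X^z_{(1)})_{ij}^2-1\big)-\lambda_0^2L.
$$
Given $w$, the pairs $(y_j,v_j)$ are i.i.d., with a law that does not depend on $w$. They satisfy $\mathbb E[y_j\mid v_j]=\lambda_0^2(|v_j|^2-L)$. Since $L\le d$, they also satisfy $\mathbb Ey_j^2\le CLd$.

We have $|v|^2=L(\rho^2+s_g^2)+2\rho gs_g\sum_z\chi_z(\omega)$. Orthogonality of characters then gives, for every $z$,
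$$
a:=\mathbb E[y_jv_j^z]=\lambda_0^2\,\rho(1-\rho^2)(L/2+1)\asymp L^{3/4}.
$$
Thus $\langle y,v^z\rangle=da\,(1+\varepsilon_z)$, with $\mathbb E\varepsilon_z^2\le CL/a^2=O(L^{-1/2})$.

Take $\hat y=y/|y|$, $\beta=da/|y|$ and $\varsigma_z=1$. The ratio $|y|^2/(Ld^2)$ is bounded in probability, and $L^{3/2}\asymp d\log^{3/2}d$. So (16) holds in this case too.

**Step 2: decoding.** Condition on the signals and on $X_{(1)}$. Compute
$$
\hat w^z=X^z_{(2)}\hat y=\frac{\lambda_0}{\sqrt d}\langle\hat y,v^z\rangle\,w^z+\zeta^z,\qquad T_j^z=\frac1{\sqrt d}\big\langle(X^z_{(3)})_{\cdot j},\hat w^z\big\rangle.
$$
The $\zeta^z$ are independent standard Gaussian vectors. Since $|\langle\hat y,v^z\rangle|\le2\sqrt d$, w.h.p. $\max_z|\hat w^z|\le C\sqrt d$. With $\psi=\lambda_0^2\beta/\sqrt d$,
$$
T_j^z=\psi\,\varsigma_z(1+\varepsilon_z)v_j^z+\frac{\lambda_0}d\langle w^z,\zeta^z\rangle\,v_j^z+\frac1{\sqrt d}\big\langle(\xi^z_{(3)})_{\cdot j},\hat w^z\big\rangle.
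$$
The second terms are independent centered Gaussians across $z$, with bounded variance. The same holds for the third terms, conditionally on $X_{(2)}$ and on the bound for $|\hat w^z|$.

For each $j$, output the point of $\mathcal W$ nearest to $T_j/\psi$. For a particular wrong point to be chosen, the error must have a component of at least $c\sqrt L$ in the direction of that point. The bias $\varepsilon$ contributes at most $2|\varepsilon|=o(\sqrt L)$. Each Gaussian term contributes more than $c\sqrt L/3$ with probability at most $\exp(-c'\psi^2L)$.

By (16), $\psi^2L/\log d\to\infty$. A union bound over the $d\,|\mathcal W|\le d^3$ pairs shows that w.h.p. the output is $\hat v^z=\varsigma_zv^z$ for all $z$.

**Step 3: estimating the signal.** Set $\hat S^z=X^z\hat v^z(\hat v^z)^\top/|\hat v^z|^2$. On the event of exact decoding,
$$
\hat S^z=S^z+\xi^z\,\frac{v^z(v^z)^\top}{|v^z|^2}.
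$$
Hence, w.h.p., $\langle\hat S,S\rangle=(1+o(1))\lambda^2Ld$ and $\|\hat S\|^2\le CLd$. Every step takes time polynomial in $d$. ∎
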